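# On the dynamical order parameter of the Sherrington–Kirkpatrick model: annealing weakly coupled real replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple many copies of one Sherrington–Kirkpatrick sample through hierarchical ferromagnetic bonds and static random fields. Both are arbitrarily weak, and their profile does not use the Parisi solution. We let first the number of sites, then the branching and the depth of the hierarchy, tend to infinity. We prove that in this limit there is no glass transition down to any prescribed positive temperature. The free energy is smooth and the overlaps do not fluctuate. If the spin-glass coupling is raised slowly, ordinary heat-bath dynamics follows equilibrium in a number of sweeps independent of the size.

We compute the staggered correlation and response of the copies. They have the form predicted for aging by Baldassarri, Cugliandolo, Kurchan and Parisi, with two copies in the role of two times. Their fluctuation–dissipation ratio tends to Parisi's function as the perturbation is removed. The aging of a single unperturbed copy is not treated.

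## I. Introduction

The glass phase of the Sherrington–Kirkpatrick (SK) model has two descriptions. The static one uses Parisi's function $X(q)$ and is now largely rigorous [4–7]. The dynamical one [2] takes $N\to\infty$ before the long-time limit and uses the ratio $X_d$ of response to correlation.

Baldassarri, Cugliandolo, Kurchan and Parisi [1] resolved correlation and response along the eigenvectors of the coupling matrix. Under the hypotheses of Ref. [2], they recovered the static distributions of Mézard and Parisi [3]. They pointed out that the correspondence was formal and that $X_d$ had no probabilistic interpretation. Behind their calculation lies a more basic question: can a local relaxation obeying detailed balance reach the equilibrium landscape in a time independent of $N$?

At zero field, annealing is known to work for $\beta<1$ [8]. For $\beta>1$, mixing from a typical equilibrium configuration takes at least a stretched exponential time [9]. The algorithms that reach low energies [10] are built from the Parisi solution and are not thermal relaxations.

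Here we replace the time label of Ref. [1] by the label of a real copy of the system, and couple the copies weakly. For many copies we show that:

*i.* The coupled system has a smooth free energy and deterministic overlaps, and single-spin-flip annealing reaches its equilibrium in a time independent of $N$.

*ii.* Its staggered correlation and response have the form found in Ref. [1]. The counterpart of $X_d$ is a ratio of connected to disconnected correlations in an ordinary Gibbs measure.

*iii.* This ratio tends to Parisi's function as the coupling vanishes.

In particular, reversible annealing of an explicit pair Hamiltonian finds near ground states of the SK model with $O(N)$ spin updates.

Weak fields conjugate to replica symmetry breaking, and coupled real replicas, go back to Ref. [11]. Their dynamical version is the multibath of Ref. [12], which has many temperatures and time scales. Our system has one of each. Annealing coupled replicas was proposed as a heuristic in Ref. [13], and trees of replicas were used for hardness results in Ref. [14].

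The proof uses Lopatto's crossing inequality [6], incremental message passing [10], generalized TAP functionals [15], Celentano's Gaussian comparison [16], stochastic localization and the notion of local stationarity [17]. There are two main new steps. One is a sum of squares for the TAP Hessian (Appendix B). The other bounds the energy error of a locally stationary state linearly in its excess free energy, where general arguments give only a square root (Section VI).

Section II states the results. Section III computes the staggered distributions along an explicit path, and Section IV shows that this path is typical. Sections V and VI treat one copy and the coupled system. Section VII discusses the outcome.

## II. Staggered distribution functions

Let $J$ be symmetric with independent entries $J_{ij}\sim N(0,(1+\delta_{ij})/N)$, $i\le j$. Let $\rho$ be the semicircle law on $[-2,2]$. In $\mathbb R^N$ we write $\langle v,w\rangle=v\cdot w/N$ and $\|v\|^2=|v|^2/N$.

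### A. The coupled system

Fix $\beta_*>0$, $\epsilon\in(0,1]$ and an integer $K$. Put $a_k=k\epsilon/K$ and

$$x(a)=\frac{k}{K+1}\quad(a_{k-1}\le a<a_k),\qquad x(a)=1\quad(a\ge\epsilon).$$

Let $D$ be a multiple of $K$ and $\Delta=\epsilon/D$. The copies $\sigma^\alpha\in\{\pm1\}^N$ are labelled by the $n=b^D$ leaves of a $b$-ary tree. We denote by $\alpha|j$ the ancestor of $\alpha$ at depth $j$, and by $\bar\sigma_\nu$ the average of the $n_\nu$ copies below a node $\nu$.

Each edge carries an independent Brownian motion in $\mathbb R^N$ of duration $\Delta$. Joining them along the branch to $\alpha$ gives a path $B^\alpha_a$, $0\le a\le\epsilon$. The Gibbs measure is $\Pi_\beta=e^{H_\beta}/\mathcal Z_\beta$, where

$$H_\beta=\sum_\alpha\Big[\frac\beta2\,\sigma^\alpha\!\cdot J\sigma^\alpha+B^\alpha_\epsilon\cdot\sigma^\alpha+\frac\Delta2\sum_{j=0}^{D-1}x(j\Delta)\,|\bar\sigma_{\alpha|j}|^2\Big].\tag{2.1}$$

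Each spin thus feels a static random field of variance $\epsilon$, and a field of at most $\epsilon$ from the other copies.

By *annealing* we mean the following. Start from $\Pi_0$, which is a product over sites and does not involve $J$. Update every spin at rate one by the heat-bath rule for $H_{\beta(t)}$, with $\beta(t)=\beta_*t/\tau$. Only $\beta$ varies.

### B. The order parameter

Given $0=Q_0<\dots<Q_K$, let $x_Q=k/(K+1)$ on $[Q_{k-1},Q_k)$ and $x_Q=1$ afterwards. Let $u(Q,z)$ solve

$$\partial_Qu+\tfrac12(u''+x_Qu'^2)=0,\qquad u=\log2\cosh z+\tfrac12(\epsilon-Q)\quad(Q\ge Q_K).$$

Let $dZ=x_Qu'\,dQ+d\omega$ with $Z_0=0$, where $\omega$ is a scalar Brownian motion. Set $M=u'(Q,Z)$, $c=u''(Q,Z)\in(0,1]$, $\Gamma=EM^2$ and $\chi=Ec$. Itô's formula gives

$$dM=c\,d\omega,\qquad\Gamma'=Ec^2,\qquad\chi'=-x_Q\Gamma'.\tag{2.2}$$

**Lemma 1.** *If $K\ge K_0(\beta_*,\epsilon)$, there are $\theta<1$ and smooth functions $Q_k(\beta)$, $0\le\beta\le\beta_*$, such that $Q_k-\beta^2\Gamma(Q_k)=a_k$ and $\beta^2\Gamma'\le\theta^2$ on $[0,\infty)$.*

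The proof is in Appendix A. We now identify $a$ and $Q$ through $a=Q-\beta^2\Gamma(Q)$, so that $x_Q=x(a)$. We write $q(a)=\Gamma(Q)$ and define

$$P_\epsilon=\frac1{K+1}\sum_{k=0}^K\delta_{q(a_k)},\qquad p(\beta)=u(0,0)+\frac{\beta^2}4\Big(1+\int q^2dP_\epsilon\Big).$$

Let $X_\epsilon$ be the distribution function of $P_\epsilon$. As a function of $q$, the susceptibility is $\chi(q)=\int_q^1X_\epsilon$. The expression for $p$ is stationary in the $q(a_k)$ (Appendix A), whence

$$p'(\beta)=\frac\beta2\Big(1-\int q^2dP_\epsilon\Big)=\beta\int_0^1\chi\,dq.\tag{2.3}$$

The staggered correlation and response will be

$$g(\lambda,q)=\int_0^q\frac{(1-\beta^2\chi^2)\,dq'}{(1-\beta\chi\lambda+\beta^2\chi^2)^2},\qquad \hat g(\lambda,q)=\frac{\chi}{1-\beta\chi\lambda+\beta^2\chi^2},\tag{2.4}$$

with $\chi=\chi(q')$ in the first formula and $\chi=\chi(q)$ in the second. They satisfy, mode by mode,

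$$-\partial_q\hat g=X_\epsilon(q)\,\partial_qg.\tag{2.5}$$

### C. Results

The symbol $\mathrm{Lim}$ means $N\to\infty$, then $b\to\infty$, then $D,\tau\to\infty$. The inner limits may be taken as upper or lower limits. The expectation $E$ includes the disorder.

**Theorem.** *Let $K\ge K_0(\beta_*,\epsilon)$ and $0\le\beta\le\beta_*$. Let each of $\mu,\tilde\mu$ be either $\Pi_\beta$ or the law of the annealed system when it reaches $\beta$. Let $f$ be a polynomial.*

*(a) $\mathrm{Lim}\,(nN)^{-1}E\log\mathcal Z_\beta=p(\beta)$, and $p$ is smooth on $[0,\beta_*]$. With $C=C(\beta_*,\epsilon,K)$,*

$$\limsup_{b\to\infty}\limsup_{N\to\infty}\frac{E\,\mathrm{KL}(\mu\,|\,\Pi_\beta)}{nN}\le C(\tau^{-1/3}+D^{-1/4}).$$

*(b) Let $\sigma\sim\mu$ and $\tilde\sigma\sim\tilde\mu$ be independent given the disorder. If the last common ancestor of $\alpha,\alpha'$ has depth $\lfloor a/\Delta\rfloor$, $a\le\epsilon$, then in probability*

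$$\mathrm{Lim}\,\langle\sigma^\alpha,f(J)\tilde\sigma^{\alpha'}\rangle=\int f\,g(\cdot,q(a))\,d\rho,\qquad \mathrm{Lim}\,\langle\sigma^\alpha,f(J)\sigma^\alpha\rangle=\int f\,g(\cdot,1)\,d\rho.$$

*For $\alpha\ne\alpha'$ the first limit also holds with $\tilde\sigma=\sigma$.*

*(c) Apply a static field $h$ to all copies below $\alpha|j$, and let $R_f(j)=N^{-1}E\,\mathrm{tr}[f(J)\,\partial\mu(\sigma^\alpha)/\partial h]$ at $h=0$. Then, for $a\le\epsilon$,*

$$\mathrm{Lim}\;\Delta\!\!\sum_{1\le j\le a/\Delta}\!\!R_f(j)=\int_0^a\!ds\int f\,\hat g(\cdot,q(s))\,d\rho.$$

*(d) As $\epsilon\to0$, with any $K\ge K_0(\beta_*,\epsilon)$, $P_\epsilon$ converges to the Parisi measure of the SK model at $\beta$.*

By (2.3), (b) and (d), the energy $\frac12\langle\sigma^\alpha,J\sigma^\alpha\rangle$ of an annealed copy approaches the SK equilibrium value. That value is within $(\log2)/\beta$ of the optimum. Hence, for any accuracy, there are $N$-independent parameters for which annealing gives the ground-state energy density to that accuracy in expectation.

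Below, constants depend only on $\beta_*,\epsilon,K$ unless indicated. "Whp" means with probability tending to one as $N\to\infty$. Errors $o(\cdot)$ are uniform in the vectors and measures quantified over. We work on the event $\|J\|_{\rm op}\le3$.

## III. Powers of the order parameter

We use state evolution [18] in the following form. Suppose that

$$\zeta_{j+1}=Jd_j-\sum_iE[\partial d_j/\partial\zeta_{i+1}]\,d_i,$$

where $d_j$ is a Lipschitz function, applied site by site, of $\zeta_1,\dots,\zeta_j$ and of Gaussian data independent of $J$. Then the joint empirical law of the iterates and data converges in probability, in Wasserstein-2 distance. In the limit the $\zeta_j$ are centred Gaussians, independent of the data, with $E\zeta_{i+1}\zeta_{j+1}=Ed_id_j$.

Fix a large $A>\epsilon$ and a mesh $h$. Write $\omega^j=\omega_{jh}-\omega_{(j-1)h}$, and set $d_0=0$ and

$$d_j=E[M_{jh}-M_{(j-1)h}\mid\omega^1,\dots,\omega^j],\qquad\chi_j=E[d_j\omega^j]/h.$$

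The $d_j$ are Lipschitz martingale differences, and $\beta^2Ed_j^2\le\theta^2h$. Cut a Brownian motion $B$ in $\mathbb R^N$ into increments $B^{j+1}$ of duration $h-\beta^2Ed_j^2$. Starting with $\zeta_1=0$, iterate in $\mathbb R^N$

$$\omega^j=\beta\zeta_j+B^j,\qquad\zeta_{j+1}=Jd_j-\beta\chi_jd_{j-1}.\tag{3.1}$$

By induction and Gaussian integration by parts, this has the form above, and the $\omega^j$ are asymptotically independent with variance $h$.

Let $Z_a$ be the Euler scheme for $Z$ driven by these increments, held constant between steps. Let $m^\circ_a$ be the corresponding value of $u'$, and let $y_a=B_a+\int_0^axm^\circ$. These processes are adapted to $(J,B)$.

Let $S_l$ be the orthonormal polynomials of $\rho$, with $\sum_lS_l(\lambda)w^l=(1-w\lambda+w^2)^{-1}$.

**Lemma 2.** *As $N\to\infty$ and then $h\to0$, in probability and uniformly in $a\le a'\le A$,*

$$\|y_a+\beta Jm^\circ_a-\beta^2\chi m^\circ_a-Z_a\|\to0,\tag{3.2}$$

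$$\langle m_a^\circ,S_l(J)m_a^\circ\rangle\to(l+1)\int_0^{q(a)}(\beta\chi)^l\,dq,\qquad\langle m^\circ_{a'},S_l(J)B_a\rangle\to\int_0^a\beta^l\chi^{l+1}\,da.\tag{3.3}$$

*Proof.* In the limiting law, both $m^\circ$ and $\sum_jd_j$ approximate $M$ in $L^2$. Summing (3.1) and using (2.2),

$$\beta Jm^\circ\approx\omega-B+\beta^2\!\int\!\chi\,dM=\omega-B+\beta^2\chi M+\beta^2\!\int\!xM\,dq.$$

Since $dQ=da+\beta^2dq$, this is (3.2).

Define linear maps by $Vd_j=\zeta_{j+1}$, $Td_j=\beta\chi_jd_{j-1}$, $VB_a=JB_a$ and $TB_a=0$. For $\phi$ in the span of these vectors, $J\phi=V\phi+T\phi$. Continue the iteration with the linear steps $V^{r+1}\phi=JV^r\phi-V^{r-1}\phi$. The recursion $S_{l+1}=\lambda S_l-S_{l-1}$ gives

$$S_l(J)\phi=\sum_{r=0}^lV^rT^{l-r}\phi.$$

State evolution and integration by parts give $\langle\phi,V\psi\rangle=\langle T\phi,\psi\rangle+o(1)$. Therefore

$$\langle\phi,S_l(J)\phi'\rangle=\sum_{r=0}^l\langle T^r\phi,T^{l-r}\phi'\rangle+o(1).$$

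As $h\to0$, $T^rm^\circ$ becomes $\int(\beta\chi)^rdM$, and the covariance of $dM$ with $dB$ becomes $\chi\,da$. ∎

The limits in (3.3) are the coefficients of $S_l$ in $g$ and in $\int\hat g\,da$.

## IV. The free energy near typical fields

Let $\pi_y\propto\exp(\frac\beta2\sigma\cdot J\sigma+y\cdot\sigma)$ be the Gibbs measure of one copy in a field $y$, and let $F_\epsilon(y)$ be its log partition function. Put $F_a=F_\epsilon-N(a-\epsilon)/2$ for $a>\epsilon$. For $a<\epsilon$, solve backwards

$$\partial_aF+\tfrac12\big(\mathrm{tr}\,\nabla^2F+x(a)|\nabla F|^2\big)=0.\tag{4.1}$$

Where $x$ is constant this reads $e^{xF_a(y)}=E\,e^{xF_{a+s}(y+B_s)}$. Hence $F_a$ is jointly convex in $(\beta J,y)$, and $\|\nabla F_a\|\le1$. Also $|F_{a+s}-F_a|\le C\sqrt s\,N$ for $s\le1$.

Define

$$dy^*_a=x(a)m^*_a\,da+dB_a,\qquad m_a^*=\nabla F_a(y_a^*),\qquad y^*_0=0.\tag{4.2}$$

The process $m^*$ is a martingale.

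Call $y$ *regular* at time $a$ if

$$F_a(y+v)\le F_a(y)+v\cdot\nabla F_a(y)+L|v|^2+o(N)\quad\text{for all }v.$$

Since the gradient is bounded, it suffices to check this for $\|v\|\le r$, at the cost of enlarging $L$. If $y$ is regular and $\tilde F$ is convex with $|\tilde F-F_a|\le\eta N$, difference quotients give

$$\|\nabla\tilde F(z)-\nabla F_a(y)\|\le C(\|z-y\|+\sqrt\eta)+o(1).\tag{4.3}$$

Call $y$ *$\ell$-strong* if at most $N/\ell$ of its coordinates satisfy $|y_i|\le\ell$.

**Proposition 3.** *Given $\ell$, take $A$ large. There are $r,\kappa,L>0$, depending also on $\ell,A$ but not on $\beta\le\beta_*$, such that whp:*

1. *For $a\le A$, every $y$ within distance $2r$ of $y_a^*$ is regular. At $a=\epsilon$ the same bound holds jointly in $(\beta,y)$, with an additional term $LN(\beta'-\beta)^2$.*
2. *Start (4.2) at time $\epsilon$ from any $y$ within distance $r$ of $y^*_\epsilon$. Except with probability $2e^{-2\kappa N}$, it visits only regular points up to time $A$ and ends $\ell$-strong.*

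*Moreover, $EF_0(0)/N\to p(\beta)$, and (3.3) holds for $m^*$.*

### A. TAP functionals

Let $\Lambda(Q,m)=\min_z[u(Q,z)-zm]$, with minimizer $z(m)$, and regard $c$ as a function of $(Q,m)$. Then

$$\Lambda_m=-z(m),\qquad\Lambda_{mm}=-1/c,\qquad\Lambda_Q=-\tfrac12(c+xm^2).\tag{4.4}$$

For $m\in(-1,1)^N$ put $q=\|m\|^2$, and denote site averages by a bar. Define

$$\Phi_a(m)=\frac\beta2m\cdot Jm+N\Big\{\overline{\Lambda(a+\beta^2q,m)}+\frac{\beta^2}4\Big[1+x(a)q^2+\frac1{K+1}\sum_{k:\,a_k>a}q_k^2\Big]\Big\}.\tag{4.5}$$

Here $\Lambda$ is computed with the remaining jumps of $x_Q$ placed at $a_k+\beta^2q_k$. The $q_k$ are chosen to make the braces stationary. For $a=\epsilon$ this is the ordinary TAP functional.

Appendix A shows that $\Phi_a$ is well defined when the empirical law of $|m_i|$ is near that of $|M_Q|$, also at nearby temperatures. It is continuous and piecewise smooth in $a$. By stationarity,

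$$\nabla\Phi_a=\beta Jm-z(m)-\beta^2\bar c\,m,\qquad\partial_a\Phi_a=-\tfrac N2(\bar c+xq).\tag{4.6}$$

Appendix A also shows that, wherever $\nabla^2\Phi_a$ is bounded above by a negative constant,

$$\mathrm{tr}\,(-\nabla^2\Phi_a)^{-1}=N\bar c+o(N).\tag{4.7}$$

Let $G_a(y)$ be the value of $y\cdot m+\Phi_a(m)$ at a critical point of this kind. Then $\nabla G=m$ and $\nabla^2G=(-\nabla^2\Phi)^{-1}$. By (4.6) and (4.7), $G$ solves (4.1) up to $o(N)$.

### B. Typical paths

Let $\mathcal T(\eta,c_0)$ be the set of pairs $(J,y_{[0,A]})$ admitting a step path $m^\circ$, with $m_0^\circ=0$ and jumps of norm at most $\eta$, such that for every $a$:

- the laws of $|m^\circ_{a,i}|$ and $|M_Q|$ are within Wasserstein distance $\eta$;
- $\|y_a+\nabla\Phi_a(m_a^\circ)\|\le\eta$;
- $\nabla^2\Phi_a\le-c_0$ within distance $r_0$ of $m^\circ_a$, at all inverse temperatures within $r_0$ of $\beta$.

We may also require finitely many of the relations (3.3) to accuracy $\eta$, with $B=y-\int xm^\circ$.

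Lemma 2 and Appendix B give $c_0,r_0>0$, independent of $\eta$, such that the path of Section III lies in $\mathcal T(\eta,c_0)$ whp when $h$ is small. We now transfer this to $y^*$.

By Girsanov's and Itô's formulas, the relative entropy of that path with respect to $y^*$ is at most

$$\frac12E\!\int_0^A\!x|m^\circ-\nabla F_a(y_a)|^2da=E\Big[F_0(0)-F_A(y_A)+\frac12\int_0^A\!x|m^\circ|^2da\Big].\tag{4.8}$$

For large $A$ the field $y_A$ is strong. Appendix C then gives $F_A(y_A)\ge y_A\cdot m_A^\circ+\Phi_A(m_A^\circ)-o(N)$.

We evaluate this lower bound. By (3.3),

$$\langle y_A,m_A^\circ\rangle+\tfrac\beta2\langle m^\circ_A,Jm_A^\circ\rangle\to\int\chi\,dQ+\int xq\,da.$$

By (4.4), $E\Lambda(Q,M_Q)=u(0,0)-\int(\chi+\frac12xq)\,dQ$. Finally, $2\int xq\,dq=q(A)^2-\int q^2dP_\epsilon$. Adding these terms, (4.8) is at most $EF_0(0)-Np+\eta_hN$ for large $N$, where $\eta_h\to0$ with $h$.

Guerra's interpolation [4] gives $EF_0(0)\le Np$, as follows. Represent $F_0(0)$ by a Ruelle cascade with parameters $k/(K+1)$ and field covariances $a_k$. Replace the SK term gradually by a cascade field with covariances $\beta^2q(a_k)$. Let $R$ be the spin overlap and $\mathsf q\sim P_\epsilon$ the cascade overlap. The derivative per spin is

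$$\tfrac{\beta^2}4(1-ER^2)-\tfrac{\beta^2}2\big(q(\epsilon)-ER\mathsf q\big)\le\tfrac{\beta^2}4(1+E\mathsf q^2)-\tfrac{\beta^2}2q(\epsilon).$$

The decoupled endpoint equals $u(0,0)+\beta^2q(\epsilon)/2$, which proves the bound.

It follows that $EF_0(0)/N\to p$. It also follows that $(J,y^*)$ lies in $\mathcal T(\eta,c_0)$ with probability at least $e^{-o(N)}$.

Now draw $\sigma\sim\pi_{y_A^*}$. Given $\sigma$, the pair $(J,y^*)$ has a density with respect to Gaussian measure proportional to

$$\exp\Big[\frac\beta2\sigma\cdot J\sigma+\sigma\cdot y_A-\frac1{K+1}\sum_{k=0}^KF_{a_k}(y_{a_k})\Big].\tag{4.9}$$

This density is log-concave, so Gaussian concentration holds [19]. Enlarge a set of probability $e^{-o(N)}$ by $\eta$ in $\|J\|_{\rm op}$ and in $\sup_a\|y_a\|$. The complement of the enlarged set has probability at most $e^{-c\eta^2N}$.

The sets $\mathcal T$ are gauge invariant, so conditioning on $\sigma$ does not change their probabilities. Thus, for some $\kappa>0$, the set $\mathcal T=\mathcal T(C\eta,c_0/2)$ satisfies

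$$\mathbb P\big((J,y^*)\notin\mathcal T\big)\le e^{-8\kappa N}.\tag{4.10}$$

### C. Proof of Proposition 3

Take $\eta$ and $r$ much smaller than $c_0r_0$. On $\mathcal T$, the function $y_a\cdot m+\Phi_a(m)$ has a unique critical point $\hat m_a$ within $r_0$ of $m^\circ_a$, at distance $O(\eta)$. It is interior because $z(m)$ diverges at $\pm1$.

These points form the continuous branch of nondegenerate critical points issued from $0$. Hence $\hat m_a$ is determined by $J$ and the path up to time $a$. The branch defines $G_a(y_a+v)$ at inverse temperature $\beta'$ for all shifts of size $\|v\|+|\beta'-\beta|\le4r$. Its Hessian is at most $2/c_0$.

Let $\varpi_a$ be the conditional probability of the event in (4.10), given $J$ and $y^*_{[0,a]}$. Start (4.2) at inverse temperature $\beta'$ from $y_a^*+v$, and subtract $v$ from the path. For small $r$, the resulting law has density at most $e^{\kappa N}$ with respect to the continuation of $y^*$. Indeed, the log densities with respect to Wiener measure are finite combinations of the $F$'s.

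Suppose $\varpi_a\le e^{-2\kappa N}$. The shifted path then completes the past to an element of $\mathcal T$ whp. Along it, Itô's formula for $W=G-F$ gives

$$W_s=W_A+\frac12\int_s^Ax|\nabla W|^2+o(N),\qquad a\le s\le A.\tag{4.11}$$

The endpoint is strong, so $W_A=o(N)$ by Appendix C. Therefore $W_a\ge-o(N)$ for all shifts of size at most $4r$.

Suppose next that $\varpi_a\le e^{-4\kappa N}$, and take a shift of size at most $3r$. By Doob's inequality, $\varpi\le e^{-2\kappa N}$ along the whole shifted path whp. So $W\ge-o(N)$ on a ball of radius $r$ around every point visited.

Since $F$ is convex, $\nabla^2W\le2/c_0$. A step against the gradient now shows that $|\nabla W|^2\le CW+o(N)$. Gronwall's inequality in (4.11) yields $W_a=o(N)$.

Thus $F=G+o(N)$ for shifts up to $3r$. Convexity of $F$ and smoothness of $G$ give regularity for shifts up to $2r$.

By (4.10) and Doob's inequality, whp $\varpi_a\le e^{-7\kappa N}$ for all $a$. This proves item 1. Another use of Doob's inequality, with the density bound, proves item 2. Finally, $\|m^*_a-\hat m_a\|=o(1)$ and $\eta$ is arbitrary, so (3.3) holds for $m^*$. ∎

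## V. One copy in a field

For $\mu=\phi^2\pi_y$ with $\phi\ge0$, let $\mathcal E(\mu)=\sum_i\pi_y[\mathrm{Var}(\phi\mid\sigma_{-i})]$ be the heat-bath Dirichlet form.

**Lemma 4.** *Whp, for all $y$ within distance $r$ of $y_\epsilon^*$ and all probability measures $\mu$ on $\{\pm1\}^N$,*

$$\|\mu(\sigma)-\nabla F_\epsilon(y)\|\le C\gamma+o(1),\qquad\big|\tfrac12\mu\langle\sigma,J\sigma\rangle-p'(\beta)\big|\le C(\gamma+\|y-y_\epsilon^*\|)+o(1),$$

*where $\gamma=\mathrm{KL}(\mu|\pi_y)/N+(\mathcal E(\mu)/N)^{1/4}$.*

*Proof.* At a regular field, the Gibbs variational principle gives

$$|\mu(\sigma)-\pi_y(\sigma)|^2\le4L\,\mathrm{KL}(\mu|\pi_y)+o(N).\tag{5.1}$$

Joint regularity in $(\beta,y)$ gives the analogous bound for the energy. The equilibrium energy per spin is, up to $o(1)$,

$$\partial_\beta G_\epsilon/N=\tfrac12\langle m,Jm\rangle+\tfrac\beta2(1-\|m\|^2)^2.$$

This is Lipschitz in $y$. At $y_\epsilon^*$ it tends to $p'$, by (3.3) and (2.3).

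Assume first that $\mu\le e^{\kappa N}\pi_y$. We localize in two stages.

1. Observe $s\sigma+B_s$ up to $s=A-\epsilon$. Under $\pi_y$, the posterior field follows (4.2). By Proposition 3, it stays regular and ends strong whp, also under $\mu$.
2. With $\mathsf C=\beta(J+3I)$, observe $s\mathsf C\sigma+\mathsf C^{1/2}B'_s$ for $s\le1$. The posterior is an SK measure at inverse temperature $(1-s)\beta$. Its field moves by a bounded distance, so Appendix C makes it regular if $\ell$ was chosen large.

Let $\mu_s,\pi_s$ be the posteriors. The quantity $E_\mu\mathrm{KL}(\mu_s|\pi_s)$ decreases at rate $\frac12E_\mu|\mathsf C^{1/2}(\mu_s(\sigma)-\pi_s(\sigma))|^2$, with $\mathsf C=I$ in the first stage. By (5.1) and Gronwall's inequality, a fixed fraction of the initial entropy survives, up to $o(N)$.

The final $\pi_s$ is a product measure whose fields $h_i$ satisfy $E_\mu|h|^2\le CN$. The two-point logarithmic Sobolev inequality bounds the remaining entropy by $C\sum_i(1+|h_i|)\mathcal E_i$. Here $\mathcal E_i\le1$ are the terms of the posterior Dirichlet form.

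Conditioning reduces variances, so $E_\mu\sum_i\mathcal E_i\le\mathcal E(\mu)$. The Cauchy–Schwarz inequality gives

$$\mathrm{KL}(\mu|\pi_y)\le C\sqrt{N\mathcal E(\mu)}+o(N).$$

Together with (5.1), this proves the lemma for such $\mu$, without the first term of $\gamma$.

For general $\mu$, truncate its density at $e^{\kappa N}/2$. This does not increase the Dirichlet form, and it removes mass at most $C(\mathrm{KL}+1)/N$. If that mass exceeds $1/2$, the claim is trivial. Otherwise, normalize and apply the case just proved. ∎

## VI. Relaxation of the coupled system

For a disorder-dependent law $\mu$ of all the copies, with entropy $\mathcal S(\mu)$, put

$$\Theta=p(\beta)-\frac{E[\mu(H_\beta)+\mathcal S(\mu)]}{nN},\qquad\mathcal D=\frac{E\,\mathcal E(\mu)}{nN}.$$

The Dirichlet form is now taken with respect to $\Pi_\beta$. We write $\delta$ for nonnegative errors, uniform in $\mu$, with $\limsup_b\limsup_N\delta\le C\Delta^{1/4}$. We write $o_b$ for errors whose double limit is zero.

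**Proposition 5.** *For every $\mu$ one has $\Theta\ge-\delta$ and*

$$\Big|p'(\beta)-\frac1{2n}\sum_\alpha E\mu\langle\sigma^\alpha,J\sigma^\alpha\rangle\Big|\le C(\Theta+\delta+\mathcal D^{1/4}).$$

*For $\mu=\Pi_\beta$ one also has $\Theta\le\delta$.*

### A. Decoupling the copies

For a node $\nu$ of depth $j$, write $x_\nu=x(j\Delta)$ and $F_\nu=F_{j\Delta}$. Solve (4.2) along each branch with noise $B^\alpha$. This defines $y_\nu^*$ and $m_\nu^*$, and Proposition 3 holds on all branches whp.

At each internal node draw

$$w_\nu=\bar\sigma_\nu+(\Delta x_\nu n_\nu)^{-1/2}\xi_\nu,$$

with independent standard Gaussian vectors $\xi_\nu$. Then $\|w_\nu\|\le2$ whp for large $b$.

Put $y=0$ at the root. For a child $\nu i$ of $\nu$, with Brownian increment $B^{\nu i}$, put

$$y_{\nu i}=y_\nu+\Delta x_\nu w_\nu+B^{\nu i},\qquad d_\nu=\|y_\nu-y^*_\nu\|.$$

Conditioning on $w$ cancels the last term of (2.1). So under $\Pi_\beta$, given $w$, the copies are independent with laws $\pi_{y_\alpha}$.

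The information carried by $w$ is at most $\frac N2\sum_\nu\log(1+n_\nu)=o_b\,nN$. Writing $\mathrm{av}$ for the average over branches, we obtain

$$N(p-\Theta)\le E\,\mathrm{av}\Big[F_\epsilon(y_\alpha)-\frac\Delta2\sum_{\nu<\alpha}x_\nu|w_\nu|^2\Big]-N\mathcal R+o_bN,\tag{6.1}$$

where $\mathcal R=(nN)^{-1}E\,\mathrm{KL}\big(\mu(\cdot|w)\,\big|\bigotimes_\alpha\pi_{y_\alpha}\big)$.

Let $\tilde\Psi_\nu(z)=b^{-1}\sum_iF_{\nu i}(z+B^{\nu i})$, and let $\Psi_\nu(z)$ be its mean over these increments. For fixed $z$, a deviation $\eta N$ has probability at most $2e^{-\eta^2bN/(2\Delta)}$. A union bound over a net gives, whp,

$$|\tilde\Psi_\nu-\Psi_\nu|\le o_bN\quad\text{on }\{\|z\|\le C\}.\tag{6.2}$$

By Itô's formula,

$$\begin{aligned}NU_\nu&:=F_\nu(y_\nu)-\Psi_\nu(y_\nu+\Delta x_\nu w_\nu)+\tfrac12\Delta x_\nu|w_\nu|^2\\&=\frac{x_\nu}2\int_0^\Delta E_B\big|w_\nu-\nabla F_{j\Delta+s}(y_\nu+sx_\nu w_\nu+B_s)\big|^2ds.\end{aligned}\tag{6.3}$$

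The bracket in (6.1) telescopes by (6.2). Since $EF_0(0)/N\to p$,

$$\mathcal R+E\,\mathrm{av}\sum_{\nu<\alpha}U_\nu\le\Theta+o_b.\tag{6.4}$$

In particular, $\Theta\ge-\delta$.

Apply (4.3) at $y_\nu^*$, with $\eta=C\sqrt\Delta$. The gradient in (6.3) is within $C(d_\nu+\Delta^{1/4})+o(1)$ of $m_\nu^*$. Omitting $o(1)$ terms, we get

$$\Delta\|w_\nu-m_\nu^*\|^2\le CU_\nu+C\Delta(d_\nu^2+\Delta^{1/2}),\qquad d_{\nu i}\le d_\nu+\Delta\|w_\nu-m_\nu^*\|+C\Delta^{5/4}.\tag{6.5}$$

Gronwall's inequality along each branch now gives

$$\mathcal R+E\,\mathrm{av}\max_{\nu\le\alpha}d_\nu^2\le C(\Theta+\delta).\tag{6.6}$$

For a lower bound on $\mathcal Z_\beta$, insert $|\bar\sigma_\nu|^2\ge2w_\nu\cdot\bar\sigma_\nu-|w_\nu|^2$ into (2.1), now with $w_\nu=m^*_\nu$. Then $d_\nu\le C\Delta^{1/4}$ and $U_\nu\le C\Delta^{3/2}$. The same telescoping gives $\Theta(\Pi_\beta)\le\delta$.

### B. The linear bound

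Equation (6.6) only bounds the distances by $\sqrt\Theta$. Local stationarity improves this.

Call a node *bad* if $d_\nu>r/2$. By (6.6), the expected fraction of branches meeting a bad node is at most $C(\Theta+\delta)$. Let

$$\hat\sigma_\nu=\mu(\bar\sigma_\nu\mid w),\qquad e_\nu=\|\hat\sigma_\nu-\nabla F_\nu(y_\nu)\|\le2.$$

By the definition of $w$, $E\|\hat\sigma_\nu-w_\nu\|=o_b$.

Consider the conditional laws of the single copies given $w$. Their expected relative entropies average to at most $N\mathcal R$, because the reference measure is a product. Their expected Dirichlet forms average to at most $N\mathcal D$, because conditioning and taking marginals do not increase the form. Lemma 4 therefore gives

$$E\,\mathrm{av}\,e_\alpha\le C(\Theta+\delta+\mathcal D^{1/4}).\tag{6.7}$$

Let $\nu$ be an internal node that is not bad, and put $m=\nabla F_\nu(y_\nu)$. Run (4.2) from $y_\nu$ for a time $\Delta$. By (4.3), its endpoint is within $C\Delta^{5/4}$ of $y_\nu+\Delta x_\nu m+B_\Delta$, which is regular whp. The martingale property then gives

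$$\|m-\nabla\Psi_\nu(y_\nu+\Delta x_\nu m)\|\le C\Delta^{5/4}+o(1).$$

On the other hand, $\hat\sigma_\nu$ is the average of the $\hat\sigma_{\nu i}$. Hence

$$\|\hat\sigma_\nu-\nabla\tilde\Psi_\nu(y_\nu+\Delta x_\nu w_\nu)\|\le b^{-1}\textstyle\sum_ie_{\nu i}.$$

The function $\Psi_\nu$ inherits regularity at these points. Comparing the two displays by (6.2) and (4.3),

$$(1-C\Delta)\,e_\nu\le b^{-1}\textstyle\sum_ie_{\nu i}+C\Delta^{5/4}+o_b.$$

Iterate towards the leaves, stopping at the first bad node, where we use $e_\nu\le2$. This extends (6.7) to the nodes of every depth.

Next, $\|w_\nu-m_\nu^*\|\le e_\nu+Cd_\nu+o_b$. The second inequality in (6.5) and Gronwall's inequality yield

$$E\,\mathrm{av}\,d_\alpha\le C(\Theta+\delta+\mathcal D^{1/4}).$$

The energy bound of Lemma 4 now proves Proposition 5. ∎

### C. Proof of the theorem

*(a)* The entropy production of reversible dynamics is at least four times the Dirichlet form of the square root of the density. Along the annealing, Proposition 5 gives

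$$\frac{d\Theta}{d\beta}\le C(\Theta+\delta+\mathcal D^{1/4})-\frac{4\tau}{\beta_*}\mathcal D\le C(\Theta+\delta+\tau^{-1/3}).$$

Initially $\Theta\le\delta$. The errors are bounded in $\beta$, so Gronwall's inequality gives $\Theta\le C(\delta+\tau^{-1/3})$. This proves (a), since $|\Theta(\Pi_\beta)|\le\delta$ and the normalized relative entropy equals $\Theta(\mu)-\Theta(\Pi_\beta)$. Smoothness of $p$ follows from Lemma 1.

*(b)* By (6.6) and the symmetry of the tree, $d_\alpha$ and $\mathcal R$ vanish under $\mathrm{Lim}$. For either kind of pair in the statement, the conditional law given the fields therefore has vanishing relative entropy per site with respect to the product of the two measures $\pi_y$. For two copies in one sample, this follows by covering half of the leaves with disjoint equivalent pairs.

Under $\pi_y$ with $y$ regular, linear functionals concentrate exponentially in $N$. We may thus replace the two spin vectors by the values of $m^*_\epsilon$ on their branches.

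For a fixed vector $v$, let $W_s=F_s(y_s^*+v)-F_s(y_s^*)$. By Itô's formula, $e^{W_s/(K+1)}$ is a supermartingale. By convexity, $W_\epsilon\ge v\cdot m_\epsilon^*$. Regularity at the branching node then shows that, conditionally on the past, linear functionals of $m_\epsilon^*$ concentrate at their values on $m_a^*$. The two branches are conditionally independent, so (3.3) gives the first limit.

For the second limit, draw $\sigma$ as in (4.9). Then $E\|\sigma-m_A^*\|^2\to1-q(A)$, which is small for large $A$. So $\langle\sigma,f(J)\sigma\rangle$ has the claimed limit under $\pi_{y_\epsilon^*}$. Log-concavity makes its deviations exponentially unlikely. This passes to $\sigma^\alpha$, because $\pi_{y_\alpha}\le e^{2Nd_\alpha}\pi_{y^*_\alpha}$ and $\mathcal R\to0$.

*(c)* By Gaussian integration by parts in the edge increments, the left side before the limit equals $E\mu\langle\sigma^\alpha,f(J)B^\alpha_{\Delta\lfloor a/\Delta\rfloor}\rangle$. Replace $\sigma^\alpha$ by $m^*_\epsilon$ as in (b), and use (3.3).

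*(d)* The Parisi functional $\mathcal P_\beta(P_\epsilon)$ is obtained from $p(\beta)$ by removing the extra variance $\epsilon/K$ from each Gaussian step. By convexity this can only lower its value. Jensen's inequality gives $F_0(0)\le F_\epsilon(0)+\epsilon N/2$. The Parisi formula [4] therefore implies

$$\mathcal P_\beta(P_\epsilon)\le p(\beta)\le\min\mathcal P_\beta+\epsilon/2.$$

The functional is continuous and has a unique minimizer [5], which proves (d). ∎

## VII. Discussion

For $\beta>1$, let $\epsilon\to0$ in (2.4) and write $w=\beta\chi$. Integrating by parts, with the low-temperature identity $w(0)=1$ used in Ref. [1], gives

$$g(\lambda,1)=\frac1{\beta(2-\lambda)}\Big[1+\int_0^1\frac{dX}{X^2}\,\frac{(1-w)^2}{1-\lambda w+w^2}\Big].$$

This is the expression of Refs. [1,3]. Here it describes configurations produced by a reversible dynamics in a time independent of $N$.

Equation (2.5) is the modified fluctuation–dissipation relation of Ref. [2]. Under $\Pi_\beta$, the response $\hat g$ is a sum of connected correlations over a cluster of copies, while $g$ is the correlation of two independent samples. Their ratio in (2.5) thus has a direct probabilistic meaning. The perturbation offers all values of $x$ with equal weight, and the spin glass selects the overlap at which each is realized.

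Three restrictions remain. The absence of a transition is proved in the limit of many copies, and only approximately at fixed $n$. We have not estimated how the constants grow as $\epsilon\to0$. Finally, we do not decide whether a single unperturbed copy, quenched or annealed, reaches equilibrium. Our argument needs the strict inequality in Lemma 1, which the perturbation provides.

## Appendix A

In this appendix we prove Lemma 1 and the stated properties of $\Phi_a$.

*Bounds.* One has $u''\ge C^{-1}e^{-2|z|}$ [5]. All derivatives of $u'$, in $z$ and in the step lengths, are $O(e^{-2|z|})$. Indeed, $e^{x(u-z)}$ is a constant plus $O(e^{-2z})$, together with its derivatives, and Gaussian convolution preserves this form.

It follows that $c_m$, $c_Q/c$ and the parameter derivatives of $z(m)$ are bounded and uniformly continuous. The parameter derivatives of $\Lambda$ are Lipschitz in $m$.

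*The Jacobian.* Let $\Gamma_k$ be the site average of $E[M^2_{Q_k}\mid M_{a+\beta^2q}=m_i]$. The derivative of the braces in (4.5) with respect to $q_k$ is

$$\frac{\beta^2}{2(K+1)}(q_k-\Gamma_k).$$

So stationarity means $q_k=\Gamma_k$. The case $a=0$, $m=0$ gives $p$ and the equations of Lemma 1.

Let $M$ be the martingale of a solution of those equations, and let tildes refer to another profile. By (4.4), the drift of $\tilde\Lambda(Q,M)$ is

$$-\tfrac12(\tilde c+c^2/\tilde c+\tilde xM^2)\le-c-\tfrac12\tilde xM^2,$$

with equality for the original profile. The two functions $\Lambda$ agree at large $Q$, so

$$E\tilde\Lambda(Q,M_Q)\ge E\Lambda(Q,M_Q)+\frac12\int_Q^\infty(\tilde x-x)\,\Gamma.$$

Expand this to second order in the positions of the jumps. At the law of $M_Q$, the symmetric Jacobian of $(q_k-\Gamma_k)_k$ is then at least $\mathrm{diag}(1-\beta^2\Gamma'(Q_k))$.

*Proof of Lemma 1.* We use two results of Lopatto [6, Eqs. (1.15), (3.2) and Lemma 2.3], valid for nondecreasing profiles with values in $[0,1]$.

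- On an open interval where $x_Q$ is constant and positive, $\varphi=\frac12(\log\Gamma')'$ satisfies $\varphi'>k\varphi$ for a function $0\le k\le1$.
- The function $\Gamma'$ depends continuously on the profile in $L^1$, uniformly on compact sets.

Also, $\Gamma''=E[u'''^2-2x_Qc^3]$. So $\varphi$ jumps down by at most $1/(K+1)$ at each $Q_k$, and $\varphi(0+)\ge-1/(K+1)$.

At $\beta=0$ take $Q_k=a_k$. By the implicit function theorem, the solution continues smoothly while $\sup\beta^2\Gamma'<1$. It stays in a compact set, and $\Gamma'\to0$ at infinity. Suppose that the supremum reaches $1$. The crossing inequality forces the maximum to be at some $Q_k$.

If $k<K$, then $\varphi(Q_k+)\ge-1/(K+1)$. On the next step, of length $t$, we get $\varphi\ge-e^t/(K+1)$. If $k=K$, then $\varphi(Q_K-)\le1/(K+1)$, and this bound holds throughout the preceding step.

In both cases there is a step, of length $t$, on which

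$$\frac\epsilon K=\int(1-\beta^2\Gamma')\,dQ\le\frac{2t^2e^t}{K+1}.$$

Hence $t$ is bounded below independently of $K$.

If this happened for arbitrarily large $K$, a limiting profile would be constant on an interval where $\beta^2\Gamma'\equiv1$. If that constant is positive, this contradicts the crossing inequality. If it is zero, this contradicts $\Gamma''=Eu'''^2>0$. ∎

*Definition of $\Phi_a$.* The Jacobian bound and the implicit function theorem determine the $q_k$ for nearby laws and temperatures, uniformly in $a\le A$. They locally minimize the braces in (4.5).

As $a\uparrow a_k$, extend the equations smoothly to negative values of the first step length $t$. The first equation reads $t(1-\beta^2\psi)=a_k-a$, where $\psi=(\Gamma_k-q)/t$ is close to $Ec^2$. So $t\ge0$, and $q_k=q$ at $a=a_k$. This proves continuity in $a$.

*Proof of (4.7).* By (4.6), $-\nabla^2\Phi_a$ differs by a matrix of bounded rank from

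$$\mathrm{diag}(1/c_i)+\beta^2\bar c-\beta J.$$

At a fixed nonreal $z$, the normalized trace of the resolvent concentrates with Gaussian tails at speed $N^2$. It is uniformly continuous in $(c_i)\in[0,1]^N$. A union bound therefore makes its convergence uniform in the $c_i$.

The limit is the unique solution in the upper half-plane of Pastur's equation [20],

$$s=\overline{(1/c+\beta^2\bar c-z-\beta^2s)^{-1}}.$$

At $z=0$ this has the solution $s=\bar c$. Since $\beta^2\overline{c^2}<1$, that solution extends analytically with $s'(0)>0$, so it is the correct branch. The assumed spectral gap allows $z\to0$. ∎

## Appendix B

In this appendix we show that there are $c_0,r_0>0$ such that, for all small $h$, the path of Section III satisfies the Hessian condition in $\mathcal T$ whp.

Holding the $q_k$ fixed can only increase the Hessian. Let $\|v\|=1$ and $\varrho=\langle v,m\rangle$. Differentiating (4.5) twice gives

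$$-\langle v,\nabla^2\Phi_av\rangle\ge\overline{v^2/c}+\beta^2\bar c-\beta\langle v,Jv\rangle+2\beta^2\varrho\,\overline{c_mv}+2\beta^2x\varrho^2+2\beta^4\varrho^2\,\overline{c_Q}.\tag{B.1}$$

By (4.4), $c_Q=-c^2(\frac12c_{mm}+x)$.

*Gaussian comparison.* Condition on the iterates and on $B$. Write $v=\sum_jt_jd_j+v_\perp$, with $v_\perp$ orthogonal to all $d_j$. By (3.1) and state evolution,

$$\langle v,Jv\rangle=2\Big\langle v,\sum_jt_j\zeta_{j+1}\Big\rangle+\langle v_\perp,\tilde Jv_\perp\rangle+o(1),$$

where $\tilde J$ is an independent copy of $J$.

As in Ref. [16], the Sudakov–Fernique inequality lets us replace the last term by $2\|v_\perp\|\langle\xi,v_\perp\rangle$, with $\xi$ standard Gaussian, when bounding the infimum of (B.1) from below. Gaussian concentration turns the comparison of means into a comparison whp. Thus $\langle v,Jv\rangle$ is replaced by $2\langle v,U\rangle$, where

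$$U=\sum_jt_j\zeta_{j+1}+\|v_\perp\|\xi.$$

Suppose the claim fails. Then there is a sequence with $r_0,h\to0$ and $N\to\infty$ along which the modified right side of (B.1) has a nonpositive upper limit. Pass to limits of $a$, $\beta$ and the joint empirical law.

We obtain a variable $v$ with $Ev^2\le1$, and a standard Gaussian $U$, jointly Gaussian with $\omega$, such that

$$E[U\omega_s]=\beta E[vM_s]\qquad(s\le Q).\tag{B.2}$$

Fatou's lemma, applied to $v^2(1/c-1)$, gives $\mathcal Q+1-Ev^2\le0$, where

$$\mathcal Q=E\frac{v^2}c+\beta^2\chi-2\beta E[Uv]+2\beta^2\varrho E[c_mv]+2\beta^2x\varrho^2+2\beta^4\varrho^2Ec_Q.$$

*The sum of squares.* Let $v_s=E[v\mid\omega_{[0,s]}]$, with $dv_s=\gamma\,d\omega$. Put $\varrho_s=E[vM_s]$, $\psi=\beta^2\varrho_s$ and $Y_s=\int_0^s\dot\psi\,d\omega$. Then $\dot\psi=\beta^2E[c\gamma]$, so

$$EY_s^2\le\beta^2\theta^2Ev_s^2.\tag{B.3}$$

By (B.2), $Y'=\beta U-Y_Q$ is independent of $\omega_{[0,Q]}$. Define

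$$I(s)=E\frac{v_s^2}c+\chi EY_s^2-2E[Y_sv_s]+2\psi E[c_mv_s]+2x\psi\varrho_s+2\psi^2Ec_Q.$$

With $v'=v-v_Q$, orthogonality gives

$$\mathcal Q=I(Q)+E\frac{(v'-cY')^2}c.\tag{B.4}$$

Put $w=\gamma-c_mv_s$. Between jumps of $x$, Itô's formula gives

$$\frac d{ds}E\frac{v_s^2}c=E\frac{w^2}c+xEv_s^2,\qquad\frac d{ds}E[c_mv_s]=-2E\frac{c_Qw}c-2x\dot\varrho_s,\qquad\frac d{ds}Ec_Q=2E\frac{c_Q^2}c.$$

Substituting these and (2.2), we find

$$\dot I=E\frac{(w-c\dot\psi-2\psi c_Q)^2}c+x\big(Ev_s^2-Ec^2\,EY_s^2\big).$$

At a jump of $x$, the function $I$ increases by $2\psi\varrho_s(1-\beta^2Ec^2)/(K+1)\ge0$. By (B.3),

$$I(Q)\ge v_0^2+(1-\theta^4)\int_0^Qx\,Ev_s^2\,ds.\tag{B.5}$$

The computation is valid for bounded $v$, and (B.5) extends by approximation in $L^2(1/c)$.

Thus $\mathcal Q\ge0$, which forces $\mathcal Q=0$ and $Ev^2=1$. But then (B.4) and (B.5) give $v_Q=0$ and $v=cY'$. Hence $Ev^2\le\beta^2Ec^2\le\theta^2<1$, a contradiction. ∎

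## Appendix C

In this appendix we treat strong fields. A related regime is studied in Ref. [21].

*Claim.* There is $\ell_1$ such that whp, for all $|\beta|\le\beta_*+1$ and all $\ell_1$-strong $y$, the function $y\cdot m+\Phi_\epsilon(m)$ has a unique critical point. Its maximum $G(y)$ satisfies $\nabla^2G\le2$ and $G(y)=F_\epsilon(y)+o(N)$.

In particular, all fields within a bounded distance of a sufficiently strong field are regular.

*Uniqueness.* A critical point satisfies $m=\tanh(y+\xi)$ with $\|\xi\|\le C$. If $y$ is $\ell_0$-strong with $\ell_0$ large, all critical points therefore lie in a small ball around $\mathrm{sgn}\,y$.

In that ball, $1/(1-m_i^2)$ is large outside a small set of sites. By a union bound, all principal submatrices of $J$ on sufficiently small sets have small norm. Splitting a vector between this set and its complement gives $\nabla^2\Phi_\epsilon\le-1/2$. This proves uniqueness and the Hessian bound, and (4.7) applies.

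*The field stays strong.* Take $\ell_1\gg\ell_0$. Let $U$ be either $F_\epsilon$ or $G$, and run $dy=m\,ds+dB$ with $m=\nabla U$ for a time $S$.

In both cases $m_i$ is an average of $\tanh(y_i+\xi_i)$, with $\sum_i\xi_i^2\le CN$. Hence

$$1-m_i\,\mathrm{sgn}\,y_i\le k_i(s)/y_i^2,\qquad\textstyle\sum_ik_i(s)\le CN.$$

Consider a site with $|y_i(0)|>\ell_1$ and $|B_i(s)|\le(\ell_1+s)/4$ for all $s$. It can fall below $(\ell_1+s)/2$ only if $\int k_i(\ell_1+s)^{-2}ds\ge\ell_1/16$. This concerns a fraction $O(\ell_1^{-2})$ of the sites. The field therefore remains $\ell_0$-strong whp.

*Comparison.* Itô's formula gives $U$ the drift $\frac12(N+|m|^2)+o(N)$. Also $|U-\sum_i|y_i||\le CN$. Comparing with the growth of $\sum_i|y_i|$ yields, whp,

$$\int_0^S\overline{(1-|m|)^2}\,ds\le C(1+\sqrt S).$$

At some time before $S$ the field is therefore $\ell$-strong, where $\ell\to\infty$ with $S$. At that time, with $e=\mathrm{sgn}\,y$, both $F_\epsilon$ and $G$ equal $\frac\beta2e\cdot Je+\sum_i|y_i|$ up to $\eta_\ell N$, where $\eta_\ell\to0$.

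The difference $G-F_\epsilon$ has drift $\mp\frac12|\nabla G-\nabla F_\epsilon|^2+o(N)$, with opposite signs for the two choices of $U$. Its initial value is thus at most $2\eta_\ell N+o(N)$ in absolute value. Letting $S\to\infty$ proves the claim. ∎
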